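\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{ex}{Example}

\newcommand{\ra}{\Rightarrow}
\newcommand{\V}{\mathsf{V}}
\newcommand{\Agt}{\mathsf{Agt}}
\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\md}{\mathsf{md}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\gkd}{\mathsf{G}(\mathbf{K}_D)}
\newcommand{\gkdd}{\mathsf{G}(\mathbf{KD}_D)}
\newcommand{\gktd}{\mathsf{G}(\mathbf{KT}_D)}

\title{A Short Proof of Uniform Agent-interpolation\\
for $\mathbf{K}$, $\mathbf{KD}$ and $\mathbf{KT}$ with Distributed Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
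Uniform agent-interpolation eliminates agent symbols, as well as propositional
variables, from a formula. Su (2026) stated this property for sequent calculi
of the logics $\mathbf{K}$, $\mathbf{KD}$ and $\mathbf{KT}$ with distributed
knowledge. We prove it for all three calculi by one Maehara-style induction on
derivations. The only structural property needed is weakening. The proof uses
no cut, contraction, inversion, terminating proof search, loop checking or
semantics. Any sets of variables and agents are eliminated in one step, without
increasing modal depth. A separate routine argument shows that the interpolant
is computable, although our construction is not efficient.
\end{abstract}

\section{Introduction}

A Craig interpolant of a provable implication $\alpha\to\beta$ is a formula in
the common vocabulary that follows from $\alpha$ and implies $\beta$. The
uniform interpolation property (UIP) asks for an interpolant that depends only
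on one side of the implication and on the symbols to be removed. Among the
formulas avoiding those symbols, there should be a strongest consequence of
$\alpha$, its \emph{post-interpolant}, and a weakest formula implying $\beta$,
its \emph{pre-interpolant}. In epistemic logic one may wish to remove agents as
well as variables.

Pitts \cite{pitts} obtained UIP for intuitionistic propositional logic by
recursion along a terminating proof search, and B\'{\i}lkov\'a \cite{bilkova}
adapted his method to $\mathbf{K}$ and $\mathbf{KT}$. Earlier proofs for
$\mathbf{K}$ are due to Ghilardi \cite{ghilardi} and Visser \cite{visser}.
Maehara's method \cite{maehara} is simpler than that of Pitts, but its
interpolant depends on a given derivation; see \cite{gjk} for a comparison.

For distributed knowledge, Murai and Sano \cite{ms} gave cut-free calculi and
proved Craig interpolation with agents counted in the vocabulary. The uniform
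version for $\mathbf{K}_D$, $\mathbf{KD}_D$ and $\mathbf{KT}_D$ is the main
theorem of Su \cite[Theorem 5.3, Corollaries 6.12 and 6.14]{su}. Su follows
Pitts and B\'{\i}lkov\'a, so $\mathbf{KT}_D$ requires a second calculus with
loop checking, its structural theory, and a second interpolant construction.
The formulas defined in the March 2026 version of \cite{su} omit some necessary
disjuncts, as we show at the end of Section~\ref{sec:main}, but the theorem is
true as stated. Wang and Fang \cite{wf} prove UIP for these three logics and
their $\mathbf{K45}$, $\mathbf{KD45}$ and $\mathbf{S5}$ counterparts, using
canonical formulas and constructions of bisimilar models. Their notion of UIP
eliminates variables only.

This paper proves Su's theorem with Maehara's method. We fix in advance a finite
set of formulas in the permitted vocabulary, of modal depth at most that of the
given sequent. The interpolant is the disjunction of all conjunctions of these
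formulas whose addition to the antecedent makes the sequent derivable. One
induction shows that this choice works for every derivation. Since the
interpolant is not defined along a proof search, loops do not matter, and the
reflexivity rule is handled in the same case as the propositional rules.

The ingredients have precedents. Obtaining uniformity from a bound on modal
depth is the idea behind \cite{ghilardi,visser}; see also \cite{kurahashi} and
\cite[Section 3]{kkw}. Our modal step is the usual one in Maehara-style proofs,
carried out for distributed knowledge in \cite{ms}. Fixing an assignment to the
shared formulas and extracting a proof of one of the two sides is an idea from
feasible interpolation \cite{krajicek,pudlak}. Choosing one formula from each
conjunction resembles the orthogonality operation of \cite{ltgc}. The
contribution here is to combine these ideas into a proof that needs only
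weakening. No result from the literature is assumed in it.

Section~\ref{sec:syntax} fixes the language. Section~\ref{sec:calculi} recalls
the calculi and proves weakening. Section~\ref{sec:main} proves the main theorem
and derives pre- and post-interpolants. Section~\ref{sec:comp}, on which the main
theorem does not depend, shows that they are computable.

\section{Syntax}\label{sec:syntax}

Let $\Prop$ be a countable set of variables and $\Agt$ a finite set of agents.
A \emph{group} is a non-empty subset of $\Agt$. Formulas are given by
\[
\alpha ::= p \mid \bot \mid \neg\alpha \mid \alpha\wedge\alpha \mid
\alpha\vee\alpha \mid \alpha\to\alpha \mid D_G\alpha,
\]
where $p\in\Prop$ and $G$ is a group. We call $D_G\alpha$ a \emph{boxed} formula
with \emph{body} $\alpha$, and abbreviate $\neg D_G\neg\alpha$ by
$\langle D_G\rangle\alpha$. Conjunctions and disjunctions of finite sets are
taken in a fixed effective order, with $\bigwedge\emptyset=\neg\bot$ and
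$\bigvee\emptyset=\bot$.

Capital Greek letters denote finite multisets of formulas. We write $\V(\Gamma)$
and $\Agt(\Gamma)$ for the sets of variables and agents occurring in $\Gamma$.
The \emph{modal depth} $\md(\Gamma)$ is the greatest nesting of operators $D_G$
in a member of $\Gamma$, with $\md(\emptyset)=0$.

\section{Sequent Calculi and Structural Properties}\label{sec:calculi}

We use exactly the calculi of \cite{su}. The initial sequents are
$p,\Gamma\ra\Delta,p$ and $\bot,\Gamma\ra\Delta$. The \emph{logical rules} are
\begin{gather*}
\frac{\alpha,\beta,\Gamma\ra\Delta}{\alpha\wedge\beta,\Gamma\ra\Delta}\,(L\wedge)
\qquad
\frac{\Gamma\ra\Delta,\alpha\quad\Gamma\ra\Delta,\beta}
     {\Gamma\ra\Delta,\alpha\wedge\beta}\,(R\wedge)
\qquad
\frac{\Gamma\ra\Delta,\alpha}{\neg\alpha,\Gamma\ra\Delta}\,(L\neg)
\\[6pt]
\frac{\alpha,\Gamma\ra\Delta\quad\beta,\Gamma\ra\Delta}
     {\alpha\vee\beta,\Gamma\ra\Delta}\,(L\vee)
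\qquad
\frac{\Gamma\ra\Delta,\alpha,\beta}{\Gamma\ra\Delta,\alpha\vee\beta}\,(R\vee)
\qquad
\frac{\alpha,\Gamma\ra\Delta}{\Gamma\ra\Delta,\neg\alpha}\,(R\neg)
\\[6pt]
\frac{\Gamma\ra\Delta,\alpha\quad\beta,\Gamma\ra\Delta}
     {\alpha\to\beta,\Gamma\ra\Delta}\,(L{\to})
\qquad
\frac{\alpha,\Gamma\ra\Delta,\beta}{\Gamma\ra\Delta,\alpha\to\beta}\,(R{\to}).
\end{gather*}
The \emph{modal rules} are
\begin{gather*}
\frac{\alpha_1,\dots,\alpha_n\ra\beta}
     {\Sigma,D_{G_1}\alpha_1,\dots,D_{G_n}\alpha_n\ra D_G\beta,\Omega}\,(D_K)
\qquad n\ge0,\quad G_1,\dots,G_n\subseteq G,
\\[6pt]
\frac{\alpha_1,\dots,\alpha_n\ra{}}
     {\Sigma,D_G\alpha_1,\dots,D_G\alpha_n\ra\Omega}\,(D_D)
\qquad n\ge1,\quad |G|=1,
\\[6pt]
\frac{D_G\alpha,\alpha,\Gamma\ra\Delta}{D_G\alpha,\Gamma\ra\Delta}\,(D_T).
\end{gather*}
In $(D_K)$ and $(D_D)$, each member of $\Sigma,\Omega$ must be a variable, $\bot$
or a boxed formula, and $\Sigma$ contains no $D_H\gamma$ with $H\subseteq G$. We
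call these two rules \emph{jump rules}, and all others, including $(D_T)$,
\emph{local rules}. The formula occurrences of a conclusion outside the contexts
$\Gamma,\Delta,\Sigma,\Omega$ are \emph{principal}.

\begin{defn}
The calculus $\gkd$ consists of the initial sequents, the logical rules and
$(D_K)$. Adding $(D_D)$ gives $\gkdd$, and adding $(D_T)$ instead gives $\gktd$.
From now on, $\vdash$ denotes derivability in any fixed one of the three.
\end{defn}

\begin{prop}[Weakening]\label{prop:weak}
If $\vdash\Gamma\ra\Delta$, then $\vdash\lambda,\Gamma\ra\Delta$ and
$\vdash\Gamma\ra\Delta,\lambda$.
\end{prop}

\begin{proof}
Use induction on $\lambda$. If its main connective is $\neg$, $\wedge$, $\vee$
or $\to$, add its immediate subformulas by the induction hypothesis and apply
the logical rule. Otherwise use a subinduction on the derivation. Initial
sequents remain initial, and at a local rule we add $\lambda$ to the premises.
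At a jump rule we put $\lambda$ into $\Sigma$ or $\Omega$, unless
$\lambda=D_H\gamma$ with $H\subseteq G$ is being added to the antecedent. In
that case, add $\gamma$ to the antecedent of the premise by the main induction
hypothesis, and apply the rule with $\lambda$ principal.
\end{proof}

We use two consequences without further mention. First, jump rules may be
applied with arbitrary $\Sigma,\Omega$: apply them with empty contexts and
weaken. Second, the rules for $\wedge$ and $\vee$ extend to all finite
conjunctions and disjunctions. In the empty case, $(L\wedge)$ and $(R\vee)$ are
weakenings, while $(R\wedge)$ and $(L\vee)$ have no premises and have derivable
conclusions.

\section{Main Theorem of $\gkd$, $\gkdd$ and $\gktd$}\label{sec:main}

Fix finite sets $\V_0\subseteq\Prop$ and $\Agt_0\subseteq\Agt$. These are the
symbols that the interpolant may use.

\begin{defn}\label{def:A}
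Define sets of formulas $B_d$ and $F_d$, for $d\ge0$, by
\begin{align*}
B_0&=\{q,\ \neg q \mid q\in\V_0\},\\
F_d&=\Big\{\textstyle\bigvee_{Y\in\mathcal{Y}}\bigwedge Y \Bigm|
       \mathcal{Y}\text{ is a set of subsets of }B_d\Big\},\\
B_{d+1}&=B_0\cup\{D_HC,\ \langle D_H\rangle C \mid
       \emptyset\ne H\subseteq\Agt_0,\ C\in F_d\}.
\end{align*}
The \emph{$\A$-formula} of $\Gamma\ra\Delta$ at depth $d$ is the following
member of $F_d$:
\[
\A_d(\Gamma;\Delta)=\bigvee\Big\{\bigwedge Y \Bigm|
   Y\subseteq B_d\text{ and }\vdash Y,\Gamma\ra\Delta\Big\}.
\]
\end{defn}

By induction on $d$, the sets $B_d$ and $F_d$ are finite, and their members have
variables in $\V_0$, agents in $\Agt_0$ and modal depth at most $d$. In a
\emph{partition} $B_d=X\sqcup Y$, either set may be empty.

\begin{prop}\label{prop:A}
For all $d$ and $\Gamma,\Delta,\Pi,\Lambda$:
\begin{enumerate}[(1)]
\item $\vdash\A_d(\Gamma;\Delta),\Gamma\ra\Delta$;
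\item $\vdash\Pi\ra\Lambda,\A_d(\Gamma;\Delta)$, provided that every partition
$B_d=X\sqcup Y$ satisfies
\begin{equation}\tag{$*$}\label{star}
\vdash\Pi\ra\Lambda,X\qquad\text{or}\qquad\vdash Y,\Gamma\ra\Delta.
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
Let $Y_1,\dots,Y_k$ be all the sets $Y\subseteq B_d$ with
$\vdash Y,\Gamma\ra\Delta$. Item (1) follows by $(L\wedge)$ and $(L\vee)$. For
(2), by $(R\vee)$ and $(R\wedge)$ it suffices to derive
$\Pi\ra\Lambda,y_1,\dots,y_k$ for every choice of $y_1\in Y_1,\dots,y_k\in Y_k$.
Put $X=\{y_1,\dots,y_k\}$ and $Y=B_d\setminus X$. For each $i$ we have
$y_i\in Y_i\setminus Y$, so $Y\ne Y_i$. Hence the second alternative of
\eqref{star} fails, and $\vdash\Pi\ra\Lambda,X$. Weakening restores any
repetitions among the $y_i$.
\end{proof}

\begin{lem}\label{lem:split}
Suppose that $\vdash\Pi,\Gamma\ra\Delta,\Lambda$ and
\begin{equation}\tag{$\dagger$}\label{cond}
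\md(\Gamma,\Delta)\le d,\qquad
\V(\Gamma,\Delta)\cap\V(\Pi,\Lambda)\subseteq\V_0,\qquad
\Agt(\Gamma,\Delta)\cap\Agt(\Pi,\Lambda)\subseteq\Agt_0.
\end{equation}
Then \eqref{star} holds for every partition $B_d=X\sqcup Y$.
\end{lem}

\begin{proof}
Call $\Pi\ra\Lambda$ and $\Gamma\ra\Delta$ the two \emph{parts} of the sequent.
We use induction on the derivation, for all $d$ and all divisions into parts at
once. By weakening, \eqref{star} holds if one part is derivable. It also holds
if there is a \emph{separator}, that is, a formula $I\in B_d$ with
\[
\vdash\Pi\ra\Lambda,I\qquad\text{and}\qquad\vdash I,\Gamma\ra\Delta,
\]
because $I$ belongs to $X$ or to $Y$.

\medskip\noindent\emph{Initial sequents.}
If neither part is initial, some variable $q$ is a member of both $\Pi$ and
$\Delta$, or of both $\Gamma$ and $\Lambda$. Then $q\in\V_0$, and $q$ or
$\neg q$, respectively, is a separator.

\medskip\noindent\emph{Local rules.}
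Call the part containing the principal formula \emph{active}. Divide each
premise so that the inactive part is unchanged. Its active part then consists
of subformulas of the old active part, so \eqref{cond} is preserved. Apply the
induction hypothesis to each premise with the same $d$, $X$ and $Y$. If some
premise yields the alternative of \eqref{star} for the inactive part, we are
done. Otherwise every premise yields the alternative for its active part. Local
rules allow arbitrary contexts, so the same rule gives that alternative for the
conclusion.

\medskip\noindent\emph{Jump rules.}
Let $G$ be the group so named in the rule. If one part has no principal formula,
the same inference with smaller contexts derives the other part. So assume that
both parts have principal formulas. In particular, $d\ge1$. The premise is
$\Pi',\Gamma'\ra\Delta',\Lambda'$, where each primed multiset consists of the
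bodies of the principal formulas in the unprimed one. It satisfies \eqref{cond}
with $d-1$ in place of $d$. Put $C=\A_{d-1}(\Gamma';\Delta')\in F_{d-1}$. The
induction hypothesis and Proposition~\ref{prop:A} give
\[
\text{(a)}\ \ \vdash\Pi'\ra\Lambda',C
\qquad\text{and}\qquad
\text{(b)}\ \ \vdash C,\Gamma'\ra\Delta'.
\]
\begin{enumerate}[1.]
\item Suppose that $\Lambda$ has no principal formula. Then $\Lambda'$ is empty
and $\Pi'$ is not. Let $H$ be the union of the groups of the principal formulas
in $\Pi$, so that $\emptyset\ne H\subseteq G$. The group $G$ occurs in $\Delta$
if the rule is $(D_K)$, and in $\Gamma$ if it is $(D_D)$. Thus the agents of $H$
occur in both parts, and $H\subseteq\Agt_0$. Applying $(D_K)$ to (a) gives
$\vdash\Pi\ra\Lambda,D_HC$. Applying the original jump rule to (b) gives
$\vdash D_HC,\Gamma\ra\Delta$; for $(D_D)$, note that $H=G$. So $D_HC$ is a
separator.

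\item Suppose that $\Lambda$ has a principal formula. Then the rule is $(D_K)$
and this formula is $D_G\beta$. Hence $\Lambda'=\beta$, $\Delta'$ is empty, and
$\Gamma'$ is not. Let $H$ be the union of the groups of the principal formulas
in $\Gamma$. Since $\emptyset\ne H\subseteq G\subseteq\Agt(\Lambda)$, again
$H\subseteq\Agt_0$. Applying $(L\neg)$, $(D_K)$, $(R\neg)$ to (a) gives
$\vdash\Pi\ra\Lambda,\neg D_H\neg C$. Applying $(R\neg)$, $(D_K)$, $(L\neg)$ to
(b) gives $\vdash\neg D_H\neg C,\Gamma\ra\Delta$. So $\langle D_H\rangle C$ is a
separator.\qedhere
\end{enumerate}
\end{proof}

\begin{thm}\label{thm:main}
Let $\vdash$ be derivability in $\gkd$, $\gkdd$ or $\gktd$. For all finite
multisets $\Gamma,\Delta$ and all sets $P\subseteq\Prop$ and $Q\subseteq\Agt$,
there is a formula $A=\A_{(P,Q)}(\Gamma;\Delta)$ such that:
\begin{enumerate}[(i)]
\item $\V(A)\subseteq\V(\Gamma,\Delta)\setminus P$,\quad
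$\Agt(A)\subseteq\Agt(\Gamma,\Delta)\setminus Q$,\quad and\quad
$\md(A)\le\md(\Gamma,\Delta)$;
\item $\vdash\Gamma,A\ra\Delta$;
\item if no member of $P$ or $Q$ occurs in $\Pi,\Lambda$ and
$\vdash\Pi,\Gamma\ra\Delta,\Lambda$, then $\vdash\Pi\ra A,\Lambda$.
\end{enumerate}
\end{thm}

\begin{proof}
Take $\V_0=\V(\Gamma,\Delta)\setminus P$,
$\Agt_0=\Agt(\Gamma,\Delta)\setminus Q$, $d=\md(\Gamma,\Delta)$ and
$A=\A_d(\Gamma;\Delta)$. Item (i) holds because $A\in F_d$, and (ii) is
Proposition~\ref{prop:A}(1). The hypothesis of (iii) implies \eqref{cond}, so
(iii) follows from Lemma~\ref{lem:split} and Proposition~\ref{prop:A}(2).
\end{proof}

Taking $P=\{p\}$ and $Q=\{a\}$ gives Theorem 5.3 and Corollary 6.12 of
\cite{su}. Corollary 6.14 of that paper now follows without iteration.

\begin{cor}\label{cor:uip}
Fix one of the three calculi, a formula $\alpha$, and sets $P\subseteq\Prop$
and $Q\subseteq\Agt$. There are formulas $\mathcal{I}_{pre}$ and
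$\mathcal{I}_{post}$, with variables in $\V(\alpha)\setminus P$ and agents in
$\Agt(\alpha)\setminus Q$, such that for every $\beta$ in which no member of $P$
or $Q$ occurs:
\begin{enumerate}[(1)]
\item $\vdash\mathcal{I}_{pre}\ra\alpha$, and $\vdash\beta\ra\alpha$ implies
$\vdash\beta\ra\mathcal{I}_{pre}$;
\item $\vdash\alpha\ra\mathcal{I}_{post}$, and $\vdash\alpha\ra\beta$ implies
$\vdash\mathcal{I}_{post}\ra\beta$.
\end{enumerate}
\end{cor}

\begin{proof}
Put $\mathcal{I}_{pre}=\A_{(P,Q)}(\emptyset;\alpha)$ and
$\mathcal{I}_{post}=\neg\A_{(P,Q)}(\alpha;\emptyset)$. Item (1) is
Theorem~\ref{thm:main} with $\Pi=\beta$ and $\Lambda=\emptyset$. For (2), take
$\Pi=\emptyset$ and $\Lambda=\beta$, and apply $(R\neg)$ to (ii) and $(L\neg)$
to the conclusion of (iii).
\end{proof}

\begin{ex}
This example shows why Definition~\ref{def:A} allows groups that index no
operator of the sequent. Let $\Gamma=D_{\{1\}}p,\ D_{\{2\}}(p\to q)$ and
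$\Delta=\emptyset$, and eliminate $p$ and a third agent $3$. Since
$\vdash\Gamma\ra D_{\{1,2\}}q$, condition (iii) requires
\[
\vdash{}\ra A,\ D_{\{1,2\}}q.
\]
Our interpolant meets this requirement through its disjunct
$\langle D_{\{1,2\}}\rangle\neg q$.

The diamond disjuncts in \cite{su} use only groups that index a boxed formula of
the antecedent. On this input, Definition 5.1 of \cite{su} gives
$\langle D_{\{1\}}\rangle\bot\vee\langle D_{\{2\}}\rangle(\bot\wedge\neg q)$,
which is equivalent to $\bot$. Definition 6.10, for $\mathbf{KT}_D$, gives a
formula equivalent to $\neg q$. Neither meets the requirement. Indeed, all the
rules are sound when every $D_G$ is read as ``at all worlds''. Take two worlds
with $q$ true at exactly one. At that world $\bot$, $\neg q$ and $D_{\{1,2\}}q$
are all false.
\end{ex}

\section{Computing the Interpolant}\label{sec:comp}

To compute $\A_d(\Gamma;\Delta)$ one has to test finitely many sequents for
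derivability. For completeness we include a syntactic decision procedure, by the
standard argument for $\mathbf{G3}$-style calculi.

\begin{prop}
Derivability in each of $\gkd$, $\gkdd$ and $\gktd$ is decidable. Hence the
interpolants of Theorem~\ref{thm:main} and Corollary~\ref{cor:uip} are
computable from the given formulas and finite sets $P,Q$.
\end{prop}

\begin{proof}
\emph{Inversion.} If the conclusion of a logical rule, with principal formula
$\lambda$, has a derivation of height at most $n$, then so does each premise.
Use induction on $n$. If the conclusion is initial, so are the premises. The
derivation cannot end in a jump rule, whose conclusion cannot contain $\lambda$.
If it ends by introducing $\lambda$, take its immediate subderivations.
Otherwise $\lambda$ is in the context of a local rule; invert it in the premises
and reapply that rule.

\emph{Contraction.} One of two copies of a formula on the same side of a
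derivable sequent can be deleted without increasing the height. Again use
induction on the height; initial sequents remain initial. If the last rule is
$(D_T)$, or a logical rule with neither copy principal, contract in the premises
and reapply it. If one copy is principal in a logical rule, invert the other
copy in each premise, contract the duplicated immediate subformulas, and reapply
the rule. At a jump rule, omit a copy from $\Sigma$ or $\Omega$ if one lies
there. Otherwise both copies are principal in the antecedent, and we contract
their bodies in the premise.

\emph{Decision.} Write $T^\circ$ for the sequent $T$ with repetitions deleted on
each side. Given a sequent $S$, let $\mathcal{S}$ be the finite set of
repetition-free sequents made of subformulas of $S$. Let $\mathcal{D}$ be the
least subset of $\mathcal{S}$ that contains the initial sequents in
$\mathcal{S}$, and contains $T\in\mathcal{S}$ whenever $T$ follows by one rule
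from premises $T_i$ with all $T_i^\circ\in\mathcal{D}$. The finitely many rule
instances with a given conclusion can be listed, so $\mathcal{D}$ is computable.
Its members are derivable, by weakening. Conversely, every derivable member of
$\mathcal{S}$ is in $\mathcal{D}$, by contraction and induction on height. Thus
$\vdash S$ if and only if $S^\circ\in\mathcal{D}$.
\end{proof}

\section{Conclusion and Future Direction}

Uniform agent-interpolation for $\gkd$, $\gkdd$ and $\gktd$ follows from
weakening, distributivity (Proposition~\ref{prop:A}) and one induction on
derivations (Lemma~\ref{lem:split}). The argument works because local rules do
not increase the modal depth of either part of a sequent, read upwards, while
jump rules decrease it.

The price is size: $|B_d|$ can grow as a tower of exponentials in $d$, and we
have made no attempt to find small interpolants. It would be useful to determine
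their optimal size when agents are eliminated. The proof also says nothing about
transitive or Euclidean logics such as $\mathbf{S5}$ with distributed knowledge,
whose usual modal rules keep boxed formulas in the premise.

\end{document}
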